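# Radix-2 Quantum Annealing Takes Quasi-Polynomial Time, Convex or Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard way to put a real variable on a quantum annealer is to write it in binary. Leng, Hickman, Li and Wu use this radix-2 quantum adiabatic algorithm (QAA) as the baseline for Quantum Hamiltonian Descent, and they point out that it turns convex functions into non-convex ones. We determine what this costs. On Lipschitz functions of $d$ variables, QAA with the linear schedule reaches accuracy $\epsilon$ in time $2^{(d+o(1))\log_2^2(1/\epsilon)}$, however many surplus bits are used. This is sharp, including the constant, already for convex functions. Thus convexity does not help QAA at leading order, and QAA is superpolynomially slower than grid search. The slowdown is also typical. For $\frac12\|x-x^*\|^2$ with random $x^*\in[0,1]^d$, every monotone schedule of polynomial length, even one tailored to $x^*$, leaves error $d^{1-o(1)}$ for 99% of run times. The Hamming encoding of Leng et al. solves the same problem on the same machine in polynomial time.

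---

Quantum annealers act on bits, while many optimization problems are posed over the reals. The usual remedy is to keep $q$ binary digits of each variable and run the quantum adiabatic algorithm (QAA) [2] on the digits. This radix-2 encoding needs few qubits and turns a quadratic objective into an Ising model, so it is widely used for least squares and linear systems [3, 4].

Leng, Hickman, Li and Wu [1] find empirically that it loses to Quantum Hamiltonian Descent (QHD), and to their Hamming encoding of QHD on an Ising machine. They also suggest a reason. Neighbors on the line, such as $0.0111\ldots$ and $0.1000\ldots$, can be far apart on the hypercube, so a convex function acquires spurious local minima. In genetic algorithms such pairs are called *Hamming cliffs* [5]. A local minimum need not stop a quantum algorithm, however. This leaves a basic question: *how long does radix-2 QAA take to minimize a continuous function, and does convexity help at all?*

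Existing theory does not answer it. The general gap estimate of Morita and Nishimori [6], applied with just enough bits, leads to a time of about $2^{2d\log_2^2(1/\epsilon)}$, and it deteriorates without bound as bits are added. For least squares, Borle and Lomonaco [4] examine an earlier prediction that the time is exponential in the number of precision bits, hence polynomial in $1/\epsilon$. Gap theorems for convex potentials [7, 8] cover functions on a path or of the Hamming weight, which have no cliffs. The well-known lower bounds for QAA use objectives that are deceptive or unstructured by design [9, 10].

## The price of a binary expansion

Write $\log$ for $\log_2$. In Theorem 1 we show that, for fixed $d$ and any sufficiently fine resolution, the worst-case error of the linear schedule after time $T$ is

$$\epsilon(T)=2^{-(1+o(1))\sqrt{(\log T)/d}}.\tag{1}$$

The same formula holds whether the worst case is taken over all Lipschitz functions or only over the convex ones.

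The exponent has a simple origin. When the transverse field is $2^{-m}$, the first $m$ digits are nearly frozen and the others fluctuate freely. Flipping digit $k$ costs energy at most $2^{-k}$ and contributes a factor of about $2^{k-m}$ to a tunneling amplitude. Flipping every frozen digit therefore has amplitude about $2^{-dm^2/2}$. No move in a Lipschitz landscape is harder than this, and a tiny diagonal step across the center of the box can be just as hard. The running time is the inverse square of the amplitude.

The loss of Euclidean structure therefore also has a benefit. At coupling strength $\lambda$, the radix-2 gap is never below $2^{-O(d\log^2\lambda)}$ (Lemma 2). The Euclidean Laplacian of QHD can have a gap of $e^{-c\sqrt\lambda}$ in a double well [11].

## A quadratic program that defeats monotone schedules

One might hope to avoid (1) by using typical instances or a better schedule. Theorem 2 addresses both hopes for the simplest quadratic program,

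$$f(x)=\tfrac12\|x-x^*\|_2^2,\qquad x^*\text{ uniform in }[0,1]^d.\tag{2}$$

For every monotone schedule and 99% of the run times in $[T,2T]$, the error is at least $d\,2^{-O(\sqrt{\log T})}$. In polynomial time this is $d^{1-o(1)}$, while a random guess has error $\Theta(d)$. Reaching error $d^{0.9}$ takes time $d^{\Omega(\log d)}$. Repeating shorter runs does not help, since each succeeds with probability at most $e^{-d^{0.9}}$.

The coordinates that fail are those with $x_i^*$ slightly above $1/4$. Virtual flips of the leading digit make the wrong side of this cliff slightly more favorable, and the digits freeze before the true preference takes over. This is a perturbative crossing of the kind studied in [12, 13], here produced by a parabola.

A small gap alone would not prove the theorem, because fast schedules can sometimes bypass small gaps [14, 15]. We instead continue the run time into the complex plane. At imaginary time, positivity forces a polynomially large overlap with the misleading ground state. Subharmonicity carries that bound back to most real run times.

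The Hamming encoding solves (2) in polynomial time (Proposition 1). The two encodings compared experimentally in [1] are thus separated superpolynomially.

## Conclusions

Radix-2 annealing converges on every Lipschitz function, but more slowly than any power of the run time, even for a sum of squares. Our results are asymptotic and concern closed systems, so they make no numerical prediction for present devices. Theorem 2 leaves open non-monotone controls and a small set of finely tuned run times. It also remains open whether a redundant encoding with $O(\log(1/\epsilon))$ qubits per variable can match the Hamming encoding.

---

# Supplementary Materials

## A Preliminaries

### A.1 Review of the baseline QAA

Let $\Omega=\{0,1\}^{d\times q}$ and $n=dq$. We identify $b\in\Omega$ with the point $x_i=2^{-q-1}+\sum_{k\le q}2^{-k}b_{ik}$, and say that bit $(i,k)$ has *level* $k$. Fixing all bits of level at most $j$ gives a dyadic cube of side $2^{-j}$.

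Let $L=\sum_{i,k}(1-\sigma_x^{(i,k)})$, so that $0\le L\le2n$. A *schedule* is any nondecreasing $g:[0,1]\to[0,1]$, and the linear schedule is $g(s)=s$. QAA evolves the uniform superposition by

$$i\partial_t\Psi=\big[(1-g(t/T))L+g(t/T)f\big]\Psi\tag{A.1}$$

and measures $x$ at $t=T$. Up to a global phase and a half-cell shift of the grid, this is the baseline of [1].

**Notations.** "Lipschitz" means 1-Lipschitz on $[0,1]^d$ in the sup norm, and $\min f$ is taken over the box. Functions on $\Omega$ act by multiplication. Put $H_\lambda=L+\lambda f$, with ground energy $E_\lambda$ and positive unit ground state $\psi_\lambda$. Its *restriction* to $S\subseteq\Omega$ is $1_SH_\lambda1_S$ on $\ell^2(S)$. Constants $c,C>0$ never depend on $q,T,\lambda$ or $g$. They may depend on $d$ in Sections A and B only.

We use three elementary facts.

**(F1)** With $\lambda=g/(1-g)$ and $G=\lambda^{-1}L+f$, the Hamiltonian in (A.1) equals $(1-g)H_\lambda=gG$. For the linear schedule,

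$$i\vartheta\,\partial_\lambda\Psi=H_\lambda\Psi,\qquad \vartheta=(1+\lambda)^3/T.\tag{A.2}$$

Since $G$ commutes with $H_\lambda$, along any unit solution $\langle G\rangle$ is nonincreasing and $\partial_\lambda\|G\Psi\|\le2n/\lambda^2$.

**(F2)** If $f$ is Lipschitz and $q>q_0$, rounding $x$ to $q_0$ bits changes the final state by at most $T2^{-q_0}$ and decouples the remaining qubits.

**(F3)** For any function $\xi$,

$$\langle \xi\psi_\lambda,(H_\lambda-E_\lambda)\xi\psi_\lambda\rangle=\sum_{\text{edges }\{x,x'\}}\psi_\lambda(x)\psi_\lambda(x')\,|\xi(x)-\xi(x')|^2.$$

### A.2 A gap bound independent of the resolution

**Lemma 1.** *Let $f$ be Lipschitz. The restriction of $H_\lambda$ to $S$ has a nonnegative ground state which changes by a factor of at most $1+\lambda2^{-k}$ under every flip of a level-$k$ bit that preserves $S$.*

*Proof.* Let $u(t)$ be the imaginary-time evolution of $1_S$ under the restriction. Let a tilde denote composition with the flip, and let $L'$ be the restriction of the other $n-1$ terms of $L$. For $\rho=1+\lambda2^{-k}$ and $w=\rho u-\tilde u$,

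$$\partial_tw=-(L'+\rho+1+\lambda\tilde f)w+\big[\rho^2-1-\lambda\rho(f-\tilde f)\big]u.$$

The bracket is nonnegative, $w(0)\ge0$, and $-L'$ has nonnegative off-diagonal entries. Hence $w\ge0$ for all $t$. The limit of $u/\|u\|$ is the required ground state. ∎

**Lemma 2.** *Let $f$ be Lipschitz, let $B$ be a dyadic cube of side $2^{-j}$, and put $\ell=\max(1,\log\lambda-j)$. For every $\phi$,*

$$\min_{z\in\mathbb C}\|1_B(\phi-z\psi_\lambda)\|^2\le2^{d\ell^2/2+C\ell}\,\langle\phi,(H_\lambda-E_\lambda)\phi\rangle.$$

*In particular, taking $j=0$, the gap of $H_\lambda$ is at least $2^{-d\ell^2/2-C\ell}$.*

*Proof.* We use canonical paths [16]. Write $\phi=\xi\psi_\lambda$, and let $\mathcal E$ be the quadratic form on the right. Write a point of $B$ as $(u,w)$, where $u$ collects the free bits of level $k<\log\lambda$ and $w$ the other free bits. There are at most $d\ell$ bits in $u$.

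The factors of Lemma 1 have product $\Theta\le2^{d\ell^2/2+C\ell}$ over the bits of $u$, and product at most $e^{2d}$ over those of $w$. Thus $\psi_\lambda(u,w)$ is within a constant factor of $p(u):=\psi_\lambda(u,0)$.

Let $\bar\xi(u)$ be the average of $\xi$ over the $N$ values of $w$. The hypercube Laplacian has gap 2, so (F3) gives

$$\sum_{u,w}p(u)^2|\xi(u,w)-\bar\xi(u)|^2\le C\mathcal E.$$

By (F3) and convexity, $Np(v)p(v')|\bar\xi(v)-\bar\xi(v')|^2\le C\mathcal E$ for adjacent $v,v'$. Let $u^*$ maximize $p$. A shortest path from $u$ to $u^*$ flips each bit at most once, so each of its edges satisfies

$$p(v)p(v')\ge p(u)p(u^*)/\Theta\ge p(u)^2/\Theta.$$

Therefore $Np(u)^2|\bar\xi(u)-\bar\xi(u^*)|^2\le C\ell^2\Theta\mathcal E$. Sum over the at most $2^{d\ell}$ values of $u$ and take $z=\bar\xi(u^*)$. ∎

### A.3 An adiabatic estimate

We need a dependence on the gap that is nearly inverse-square, as in [18], but for a schedule that is not flat at its endpoints. Berry's iteration [17] provides it.

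**Lemma 3.** *Let $L,f$ be any Hermitian matrices with $\|f\|\le1$. Suppose $H_\lambda$ has gap at least $\Delta$ on $[0,\Lambda]$, where $\Delta\le1\le\Lambda$, and put $\kappa=\Lambda^3/(T\Delta^2)$. For each $k\ge1$, the solution of (A.2) started at $\psi_0$ stays within $C_k(\kappa+\kappa^k\Lambda/\Delta)$ of $\psi_\lambda$ on $[0,\Lambda]$, up to a phase.*

*Proof.* We may assume that $\kappa$ is small in terms of $k$. Put $H^{(0)}=H_\lambda$, let $P_j$ be the ground projector of $H^{(j)}$, and define

$$K_j=i[\partial_\lambda P_j,P_j],\qquad H^{(j+1)}=H_\lambda-\vartheta K_j.$$

On a complex disc of radius $\Delta/8$ about any point of $[0,\Lambda]$, the Riesz formula shows that $P_0$ is analytic and bounded. Also $|\vartheta|\le C\kappa\Delta^2$ there. Halve the disc at each step. Cauchy's estimate gives $\|K_0\|\le C/\Delta$, and together with the resolvent identity it gives, inductively,

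$$\|H^{(j)}-H^{(j-1)}\|\le C_j\Delta\kappa^j,\quad\|P_j-P_{j-1}\|\le C_j\kappa^j,\quad\|K_j-K_{j-1}\|\le C_j\kappa^j/\Delta.$$

If $H_\lambda$ in (A.2) is replaced by $H^{(k)}+\vartheta K_k=H_\lambda+\vartheta(K_k-K_{k-1})$, the evolution transports $P_k$ exactly. By Duhamel's formula, this changes the propagator by at most $C_k\kappa^k\Lambda/\Delta$. Finally, $\|P_k-P_0\|\le C_k\kappa$. ∎

## B Convergence of QAA on Lipschitz Functions

### B.1 The sharp rate

**Theorem 1.** *Fix $d\ge1$ and $\eta\in(0,1)$. Let $T$ be sufficiently large and put $m=\sqrt{(\log T)/d}$. For every $q\ge1$, the output $x$ of the linear schedule satisfies the following.*

*(a) For every Lipschitz $f$, $\ \mathbb Ef(x)-\min f\le2^{-(1-\eta)m}+2^{-q}$.*

*(b) For some convex, piecewise linear, Lipschitz $f$, $\ f(x)-\min f\ge2^{-(1+\eta)m}$ with probability at least $1-\eta$.*

*Proof of (a).* Assume $\min f=0$ and let $\Lambda=2^{(1-\eta/2)m}$. Lemma 2 gives a gap $\Delta\ge T^{-1/2}$ on $[0,\Lambda]$ for which $\kappa\le T^{-\eta/2}$. By Lemma 3 with $k\ge4/\eta$, we may replace the state at $\Lambda$ by $\psi_\Lambda$ at a cost $O(T^{-\eta/2})$. By (F1), the final value of $\langle f\rangle$ is then at most $E_\Lambda/\Lambda$.

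Let $j=\min(q,\lceil\log\Lambda\rceil)$. The uniform state on a dyadic cube of side $2^{-j}$ containing a minimizer shows that $E_\Lambda\le dj+\Lambda2^{-j}$. This proves (a). ∎

*Proof of (b).* If $q\le(1+\eta)m-1$, take the sup-norm distance to the center of the box. By (F2) we may therefore assume $(1+\eta)m-1<q\le m^3$. Set

$$\mu=m^{-4},\quad\lambda_1=2^{(1+2\eta/5)m},\quad\delta=2^{-(1+3\eta/5)m},\quad\lambda_2=2^{(1+4\eta/5)m}.$$

Let $y_i=x_i-\frac12$, and let an overline or underline denote the largest or smallest coordinate. Define

$$f_1=\tfrac13\big(\overline y+\max\{-(1+\mu)\underline y,\ \overline y-\delta\}\big),\qquad f_0=\max\{f_1,\overline y/3\}.$$

Put $v=f_0-f_1$ and $f_\theta=f_0-\theta v$ for $\theta\in[0,1]$. Each $f_\theta$ is convex, piecewise linear and Lipschitz. We have $0\le v\le\delta$, and $v$ vanishes outside $V=\{y\in(0,\delta)^d\}$. Evaluating at $y=(\delta/3,\ldots,\delta/3)$ gives

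$$\min f_\theta\le-\mu\delta/18\qquad\text{for }\theta\in[1-\mu/4,1].\tag{B.1}$$

For the rest of Section B, the symbols $H_\lambda,E_\lambda,\psi_\lambda$ refer to $f_0$. Let $\Psi_\theta$ be the QAA state for $f_\theta$.

*Up to $\lambda_1$.* For $\lambda\le2^{m/2}$, Lemma 2 gives a gap of at least $T^{-1/7}$ for every $\theta$. On $[2^{m/2},\lambda_2]$, the gap for $f_0$ is at least $2^{-C\log^2m}$ by Lemma 4 below. On $[2^{m/2},\lambda_1]$, the perturbation $\|\lambda v\|\le2^{-\eta m/5}$ is much smaller than that gap. Lemma 3 with $k=2$ now has two consequences, both up to phases. First, $\Psi_0$ is within $CT^{-2/3}$ of $\psi_\lambda$ on $[0,\lambda_2]$. Second, $\Psi_\theta(\lambda_1)$ is within $o(1)$ of $\Psi_0(\lambda_1)$, uniformly in $\theta$.

*From $\lambda_1$ to $\lambda_2$.* We may thus start all evolutions at $\Psi_0(\lambda_1)$. In the time $\int(1-g)\,dt\le T$, the Hamiltonian is $H_\lambda-\theta\lambda v$. By Lemma 5, the time integral of $\langle\Psi_0,\lambda v\Psi_0\rangle$ over this stage is at most

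$$CT\lambda_2\big(T^{-1/2-\eta/6}+T^{-2/3}\big)^2\le T^{-\eta/4}=o(\mu).$$

By Lemma 6, some $\theta\in[1-\mu/4,1]$ has $\Psi_\theta(\lambda_2)$ within $o(1)$ of $\psi_{\lambda_2}$, up to a phase. Fix this $\theta$.

*After $\lambda_2$.* By Lemmas 4 and 5, $\|(\lambda_2^{-1}L+f_\theta)\psi_{\lambda_2}\|\le Cn/\lambda_2$. By (F1), the final state $\Psi$ evolved from $\psi_{\lambda_2}$ satisfies $\|f_\theta\Psi\|\le Cn/\lambda_2=o(\mu\delta)$. Hence $f_\theta(x)\ge-\mu\delta/36$ with probability $1-o(1)$. By (B.1) the error is then at least $\mu\delta/36$, which is much larger than $2^{-(1+\eta)m}$. ∎

### B.2 The ground state near the central cliff

Put $a_i=|y_i|$. From the definition of $f_0$,

$$3f_0=(1+\mu)\overline a-\underline a\ \text{ on the negative orthant},\qquad 3f_0\ge\overline a\ \text{ on all others}.\tag{B.2}$$

In particular, $3f_0\ge\mu\overline a$ everywhere.

**Lemma 4.** *Let $2^{m/2}\le\lambda\le\lambda_2$. Let $B$ be the dyadic cube in the negative orthant that touches the center and has side in $[m^8/\lambda,2m^8/\lambda)$. Then $E_\lambda\le n+1$, and every unit vector of energy at most $E_\lambda+1/m$ has mass $1-o(1)$ in $B$. Moreover, the gap is at least $2^{-C\log^2m}$.*

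*Proof.* Let $E^\sigma$ be the ground energy of the restriction to the orthant $\sigma$, and $E^-$ that of the negative orthant. A grid point next to the center shows that $E_\lambda\le E^\sigma\le n+1$. The reflection $y_i\mapsto-y_i$ complements all bits of $x_i$, so it commutes with $L$.

For any other orthant $\sigma$, take the ground state from Lemma 1. It has $\lambda\langle\overline a\rangle\le3(n+1)$. Flipping a bit of level $\lceil\log\lambda\rceil$ changes it by a factor of at most 2. So with probability at least $5^{-d}$, every $a_i$ has a digit 1 at that level, and then $\underline a\ge1/(2\lambda)$. Reflect this state into the negative orthant and use (B.2):

$$3(E^\sigma-E^-)\ge\lambda\langle\underline a-\mu\overline a\rangle\ge\tfrac125^{-d}-3\mu(n+1)\ge c.$$

Now let $\phi$ be a unit vector of energy at most $E_\lambda+1/m$. Then

$$\|1_{\overline a\ge s}\phi\|^2\le Cn/(\lambda\mu s)\qquad(s>0).\tag{B.3}$$

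Every edge between two orthants has an endpoint with $\overline a\ge1/4$, so these edges contribute $o(1)$ to the energy. As $E_\lambda\le E^-\le E^\sigma-c$, the mass outside the negative orthant is $o(1)$. By (B.3) with $s=m^8/\lambda$, so is the mass outside $B$.

If the gap is at most $1/m$, this applies both to $\psi_\lambda$ and to a first excited state $\phi$. They are orthogonal, so the left side of Lemma 2 is at least $1/2$. Here $\ell=O(\log m)$, which gives the gap bound. ∎

**Lemma 5.** *For $\lambda_1\le\lambda\le\lambda_2$, $\ \|1_V\psi_\lambda\|\le2T^{-1/2-\eta/6}$.*

*Proof.* We use an Agmon weight [19]. Let $j=\lfloor(1+\eta/5)m\rfloor$. On the hypercube of a single variable, put $W(y)=\max(1,2^j|y|)$ and give the edge $\{y,y'\}$ length $\frac12\ln(W(y)W(y'))$. Let $\varphi$ be the distance from $\{-2^{-j}<y<0\}$.

Consider a path from this set to a point of $(0,2^{-j})$. Its endpoints have $W=1$, so its length is the sum of $\ln W$ over its vertices. For each $k=2,\ldots,j$, choose an edge of the path that turns bit $k$ from 1 to 0. Mark its second endpoint if the leading bit is 0, and its first endpoint otherwise. The marked vertex has $|y|\ge2^{-k}$. No position on the path is marked twice, because its leading bit determines which of its two edges may mark it. Hence

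$$\varphi\ge\ln2\sum_{k=2}^j(j-k)\qquad\text{on }(0,2^{-j}).$$

Thus $\Phi=\sum_i\varphi(y_i)$ satisfies $e^{-\Phi}\le2^{-d(j-1)(j-2)/2}\le T^{-1/2-\eta/6}$ on $V$. It remains to show that $\phi=e^\Phi\psi_\lambda$ has norm at most 2.

Put $r=(2^j\overline a)^{1/2}$. Along an edge, $e^{|\Phi(x)-\Phi(x')|}\le(1+r(x))(1+r(x'))$. By (F3),

$$\langle\phi,(H_\lambda-E_\lambda)\phi\rangle\le\sum_{\text{edges}}\phi(x)\phi(x')\big(e^{|\Phi(x)-\Phi(x')|}-1\big)\le n\big(\|\phi\|\|r\phi\|+\|r\phi\|^2\big).$$

Since $r^2\le3\cdot2^jf_0/\mu\le2^{-cm}H_\lambda$, the vector $\phi/\|\phi\|$ has energy at most $E_\lambda+1/m$. By Lemma 4, $\|\phi\|\le2\|1_B\phi\|$. This is at most 2 because $\Phi=0$ on $B$. ∎

### B.3 Averaging over the perturbation

Duhamel's formula alone would lose a factor of 2 in the exponent of the running time. The next lemma, a time-dependent analogue of spectral averaging [20], avoids the loss.

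**Lemma 6.** *Let $i\partial_t\Psi_\theta=(H(t)-\theta A(t))\Psi_\theta$, with $H$ Hermitian, $A\ge0$, and a common unit initial state. At the final time,*

$$\int_0^1\|\Psi_\theta-\Psi_0\|^2\,d\theta\le8\pi Q,\qquad Q:=\int\langle\Psi_0,A\Psi_0\rangle\,dt.$$

*Proof.* The final overlap $F(\theta)=\langle\Psi_0,\Psi_\theta\rangle$ is entire, and $|F|\le1$ when $\operatorname{Im}\theta\ge0$. For real $\theta$, $\|\Psi_\theta-\Psi_0\|^2=2\operatorname{Re}(1-F(\theta))$. By the Poisson formula, the integral is at most $4\pi|1-F(i)|$.

The difference $Z=\Psi_i-\Psi_0$ starts at zero and satisfies

$$\tfrac12\partial_t\|Z\|^2=-\langle Z,AZ\rangle-\operatorname{Re}\langle Z,A\Psi_0\rangle.$$

Integrating and applying Cauchy–Schwarz gives $\int\langle Z,AZ\rangle\,dt\le Q$. Hence $|1-F(i)|=\big|\int\langle\Psi_0,A(\Psi_0+Z)\rangle\,dt\big|\le2Q$. ∎

## C Monotone Schedules on a Sum of Squares

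### C.1 Separating the two encodings

**Theorem 2.** *For each $\eta\in(0,1)$ there is a $C$ with the following property. Let $d\ge1$, $T\ge2$ and $\epsilon=2^{-C\sqrt{\log T}}$, and let $f$ be as in (2). With probability at least $1-e^{-\epsilon d}$ over $x^*$, the following holds for every $q$, every schedule $g$ and every $T_0\le T$. For all run times in $[T_0,2T_0]$ outside a set of measure $\eta T_0$,*

$$\Pr[f(x)\ge\epsilon d]\ge1-e^{-\epsilon d}.$$

*Proof.* The coordinates evolve independently, so we apply Proposition 2 below to each, with $\eta/2$ in place of $\eta$. Choose $M=O(\sqrt{\log T})$ large enough for that proposition, and let $\Lambda=2^{20M}$.

Call coordinate $i$ *bad* if $x_i^*-\frac14\in[\Lambda^{-4}/2,\Lambda^{-4}]$. By Chernoff's bound, at least $d\Lambda^{-4}/4$ coordinates are bad, except with probability $e^{-d\Lambda^{-4}/16}$. By Markov's inequality, for all but a fraction $\eta$ of the run times, the conclusion of Proposition 2 holds for at least half of them. Each of these independently contributes at least $\Lambda^{-8}/8$ to $f$ with probability at least $\Lambda^{-C}$. A second Chernoff bound gives the theorem, with $\epsilon$ a fixed negative power of $\Lambda$. ∎

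**Remark.** Theorem 1(a), applied to each coordinate, shows that the linear schedule achieves $\mathbb Ef\le d\,2^{-(1-o(1))\sqrt{\log T}}$ for large $q$. So Theorem 2 is sharp up to the value of $C$.

**Proposition 1.** *Encode each variable as the normalized Hamming weight of $r$ qubits, as in [1]. For every $x^*$ and every $T\ge r^{11}$, the linear schedule gives $\mathbb Ef(x)\le Cd/r^2$.*

*Proof.* Consider one coordinate. Jarret and Jordan [7] prove that $L$ plus a convex function of the Hamming weight has gap at least 2 on the symmetric subspace. Apply Lemma 3 on that subspace with $\Delta=1$, $\Lambda=r^3$ and $k=3$. The error is $O(r^{-2})$. A basis state nearest to $x_i^*$ shows that $E_\Lambda/\Lambda\le r/\Lambda+r^{-2}$, and (F1) completes the proof. ∎

From now on $d=1$, $M$ is a large integer, and

$$\Lambda=2^{20M},\qquad x^*=\tfrac14+\delta,\qquad\delta\in[\Lambda^{-4}/2,\Lambda^{-4}],\qquad f=\tfrac12(x-x^*)^2.$$

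**Proposition 2.** *For each $\eta\in(0,1)$ there are $c,C$ such that the following holds for all large $M$, all $q$ and $g$, and all $T\le2^{cM^2}$. For all run times in $[T,2T]$ outside a set of measure $\eta T$, we have $|x-x^*|\ge\Lambda^{-4}/2$ with probability at least $\Lambda^{-C}$.*

*Proof.* If $q\le80M-2$, every grid point is that far from $x^*$. By (F2) we may assume $80M-2<q\le M^3$, and we do so for the rest of the paper. It suffices to bound from below the probability that $x\notin I:=(\frac14,\frac14+2^{-M})$.

Let the run time be $\zeta T$. Split the run into the stage $\lambda\le\Lambda$ and the stage $\lambda>\Lambda$, either of which may be empty. In the first stage replace $H_\lambda$ by $H_\lambda-E_\lambda$, which changes only a phase. Let $F(\zeta)$ be the overlap of $\psi_\Lambda$ with the state at the end of that stage.

The function $F$ is entire, and $|F|\le1$ when $\operatorname{Im}\zeta\le0$. By Lemma 9, $F(-i)\ge\Lambda^{-C}$. The Poisson–Jensen inequality gives

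$$-C\ln\Lambda\le\frac1\pi\int_{\mathbb R}\frac{\ln|F(\zeta)|}{1+\zeta^2}\,d\zeta\le\frac1{5\pi}\int_1^2\ln|F(\zeta)|\,d\zeta.$$

Hence $|F(\zeta)|\ge\Lambda^{-C'/\eta}$ on $[1,2]$ outside a set of measure $\eta$.

Let $U$ be the propagator of the second stage and $\Psi$ the final state. Then $|\langle U\psi_\Lambda,\Psi\rangle|=|F(\zeta)|$, so

$$\|(1-1_I)\Psi\|\ge|F(\zeta)|-\|1_IU\psi_\Lambda\|.$$

Lemma 10 with $J>2C'/\eta$ completes the proof. ∎

### C.2 Low-energy states

For $0\le\lambda\le\Lambda$, put $\bar\lambda=1+\lambda$ and $h=\lfloor\frac12\log\bar\lambda\rfloor$. Call a real unit vector *low* if its energy is at most $E_\lambda+1$.

Given an integer $K\ge1$, we define a dyadic interval $B_\lambda$ of length $2^{-j}$. If $h\ge K+2$, let $j=h-K$ and $B_\lambda=(\frac14-2^{-j},\frac14)$. Otherwise let $j=0$ and $B_\lambda=\Omega$. These sets decrease with $\lambda$. We write $|B_\lambda|$ for the number of grid points in $B_\lambda$.

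We will study the imaginary-time equation

$$\partial_tu=-(H_{\lambda(t)}-E_{\lambda(t)})u,\tag{C.1}$$

whose propagator is a contraction with nonnegative entries.

**Lemma 7.**

*(a) $|E_\lambda-h|\le C$ and $\lambda f\le2(H_\lambda-E_\lambda)+C$.*

*(b) For each $\beta>0$ there is $\alpha=\alpha(K,\beta)\in(0,\frac12)$ such that every low $\phi$ has norm at most $\beta$ on every subset of $B_\lambda$ of density at most $\alpha$. Consequently, if $0\le w\le|\phi|$ and $\|1_{B_\lambda}w\|\ge2\beta$, then $w\ge\beta|B_\lambda|^{-1/2}$ on a subset of density at least $\alpha$.*

*(c) Let $P$ be the propagator of (C.1) over a unit of time during which $\lambda(t)\in[\lambda',\lambda]$. If $S,S'\subseteq B_\lambda$ have densities $\alpha,\alpha'$, then*

$$\langle1_{S'},P1_S\rangle\ge c_K\,(\bar\lambda'/\bar\lambda)\,(\alpha\alpha')^2\,|B_\lambda|.$$

*Proof.* (a) The uniform state on the dyadic interval of length $2^{-h}$ containing $x^*$ has energy at most $h+2$. Conversely, each edge of level $k$ has an endpoint with $|x-x^*|\ge2^{-k-1}$. So $\langle\sigma_x^{(k)}\rangle\le C2^k\langle f\rangle^{1/2}$ in every unit vector. For $i\le h$, the sum of these bounds over $k\le i$ is at most $\frac\lambda2\langle f\rangle+C$. Writing $L_{>i}$ for the part of $L$ with levels above $i$, we obtain

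$$H_\lambda\ge i-C+L_{>i}+\tfrac\lambda2f\qquad(0\le i\le h).\tag{C.2}$$

Take $i=h$.

(b) Taking $i=j$ gives $\langle\phi,L_{>j}\phi\rangle\le C_K$. Gross's logarithmic Sobolev inequality [21], applied on the subcube $B_\lambda$, gives

$$\sum_{B_\lambda}\phi^2\ln(|B_\lambda|\phi^2)\le\langle\phi,L_{>j}\phi\rangle.$$

So the functions $|B_\lambda|\phi^2$ are uniformly integrable, which is the first claim. If the second claim failed, we would have $\|1_{B_\lambda}w\|^2\le2\beta^2$.

(c) The restriction of $L$ to $B_\lambda$ is $j+L_{>j}$, and $\lambda f\le C_K$ there. By (a), the following holds entrywise on $B_\lambda$:

$$P\ge e^{E_{\lambda'}-j-C_K}e^{-L_{>j}}\ge c_K(\bar\lambda'/\bar\lambda)\,e^{-L_{>j}}.$$

The operator $e^{-L_{>j}}$ is the noise operator with correlation $\rho=e^{-2}$. By reverse hypercontractivity [22], a $\rho$-correlated uniform pair lies in $S\times S'$ with probability at least $(\alpha\alpha')^{1/(1-\rho)}\ge(\alpha\alpha')^2$. ∎

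### C.3 The ground state takes the wrong side

For large $\lambda\le\Lambda$, let $p=\lfloor(\log\lambda)/20\rfloor$. The first $p$ bits equal $001\cdots1$ on $I_-=(\frac14-2^{-p},\frac14)$ and $010\cdots0$ on $I_+=(\frac14,\frac14+2^{-p})$. Let $D(x)$ count the bits of levels $2,\ldots,p$ at which $x$ differs from $I_-$. Put $\Omega_-=\{D<p/2\}$ and $\Omega_+=\Omega\setminus\Omega_-$. We call a quantity *negligible* if it is at most $C2^{-c\log^2\lambda}$.

**Lemma 8.**

*(a) $\|1_{\Omega_+}\psi_\lambda\|$ is negligible.*

*(b) For each $\beta>0$ there is a $K$ such that $\psi_\lambda$ has norm at most $\beta$ outside $B_\lambda$, for all $\lambda\in[0,\Lambda]$.*

*(c) $\|\partial_\lambda\psi_\lambda\|\le C/\bar\lambda$ on $[0,\Lambda]$.*

*Proof.* For bounded $\lambda$, part (c) follows from Lemma 2, and (b) holds because $B_\lambda=\Omega$ once $K$ is large. So assume $\lambda$ is large and drop it from the notation.

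(a) Let $\Pi$ be the spectral projector of $H$ onto $[0,\log\lambda]$. Let $S_i$ be the set of points at Hamming distance at least $i$ from $I_-\cup I_+$. On $S_1$ we have $\lambda f\ge\lambda^{0.9}/8$, and only the first $p$ bit flips can leave $S_i$. Thus $1_{S_i}H\Pi=1_{S_i}\Pi H$ implies

$$\tfrac18\lambda^{0.9}\|1_{S_i}\Pi\|\le\log\lambda\,\|1_{S_i}\Pi\|+p\,\|1_{S_{i-1}}\Pi\|\qquad(i\ge1),$$

and therefore

$$\|1_{S_i}\Pi\|\le\lambda^{-0.8i}.\tag{C.3}$$

The edges between $\Omega_-$ and $\Omega_+$ are at distance at least $p/2-2$ from $I_-\cup I_+$. Hence $\|[H,1_{\Omega_\pm}]\Pi\|$ is negligible.

Let $\phi$ be the ground state from Lemma 1 of the restriction to $\Omega_+$. Its energy $E^+$ is at most $h+2$, and the proof of (C.3) applies to it. In particular, it has mass $1-o(1)$ in $I_+$.

Put $z=x-b_1/2-1/4$. Complementing bits $2,\ldots,q$ commutes with $L$, sends $z$ to $-z$, and lowers $f$ by $zb_1-2z\delta$. So

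$$E^+-E\ge\lambda\langle\phi,(zb_1-2z\delta)\phi\rangle.$$

We estimate the positive and negative contributions separately.

- By Lemma 1 for the bit of level $\lceil\log\lambda\rceil$, the set $I_+\cap\{z\ge1/(2\lambda)\}$ has mass at least $c$. By Lemma 1 for the leading bit, its image under that flip has mass at least $c\lambda^{-2}$. So the positive part of $zb_1$ contributes at least $c\lambda^{-3}$.
- Points of $\Omega_+$ with $zb_1<0$ have $b_1=1$ and $b_2=0$. They lie in $S_2$ and have mass at most $\lambda^{-3.2}$.
- Finally, $|2z\delta|\le\lambda^{-4}$.

Consequently,

$$E^+-E\ge c\lambda^{-2}.\tag{C.4}$$

Since $(H-E)1_{\Omega_+}\psi=[H,1_{\Omega_+}]\psi$ is negligible, (a) follows.

(b) If $B_\lambda\ne\Omega$, then $\lambda\ge4^K$ and $\lambda f\ge c2^K$ on $\Omega_-\setminus B_\lambda$. Now apply part (a) and Lemma 7(a). The same argument covers every low vector supported in $\Omega_-$.

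(c) Suppose $w,w'\ge0$ have norm at least $\beta$, and each is dominated by $\psi$ or by the modulus of a low vector supported in $\Omega_-$. Part (b) and Lemma 7(b,c) give

$$\langle w,e^{-(H-E)}w'\rangle\ge c(\beta)>0.\tag{C.5}$$

Put $c_1=c(1/2)/2$ and $\gamma=\min(c(c_1),1/2)$. We claim that for real unit $\phi$ supported in $\Omega_-$,

$$\langle\phi,(H-E)\phi\rangle\le2\gamma\quad\Longrightarrow\quad|\langle\psi,\phi\rangle|\ge c_1.\tag{C.6}$$

Split $\phi=\phi_+-\phi_-$ into positive and negative parts, and assume $\|\phi_+\|\ge1/2$. Then (C.5) gives $\langle\psi,\phi_+\rangle\ge2c_1$. Comparing $\phi$ with $|\phi|$ gives

$$2\gamma\ge1-\langle\phi,e^{-(H-E)}\phi\rangle\ge4\langle\phi_+,e^{-(H-E)}\phi_-\rangle.$$

By (C.5) again, $\|\phi_-\|<c_1$, which proves (C.6).

Let $\Pi_0$ be the spectral projector onto $(E,E+\gamma]$. If $\Pi_0\ne0$, let $s=\|1_{\Omega_-}\Pi_0\|$ be attained at a real unit vector $\phi$ in its range. Up to a negligible error, $\|(H-E)1_{\Omega_-}\phi\|\le\gamma s$. Also $\langle\psi,1_{\Omega_-}\phi\rangle=-\langle1_{\Omega_+}\psi,\phi\rangle$ is negligible. By (C.6) applied to $1_{\Omega_-}\phi/s$, the number $s$ must be negligible.

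It follows that $\Pi_0f\psi$ is negligible. It also follows, by (C.4), that every eigenvalue in $(E,E+\gamma]$ is at least $E+c\lambda^{-2}$.

Now $\partial_\lambda\psi=-Rf\psi$, where $R$ is the inverse of $H-E$ on $\psi^\perp$ and $R\psi=0$. The component $\Pi_0\partial_\lambda\psi$ is therefore negligible. By Lemma 7(a), the remaining component has norm at most

$$\lambda^{-1}\,\|(1-\Pi_0)R(\lambda f)^{1/2}\|\;\|(\lambda f)^{1/2}\psi\|\le C/\lambda.\qquad∎$$

### C.4 Survival in imaginary time

**Lemma 9.** *Let $u$ solve (C.1) on a finite time interval, starting from $\psi_0$, with $\lambda(t)\in[0,\Lambda]$ nondecreasing. At the final time, $\langle\psi_\Lambda,u\rangle\ge\Lambda^{-C}$.*

*Proof.* By approximation, assume that $\lambda(t)$ is a step function. Adding initial time at $\lambda=0$ and final time at $\lambda=\Lambda$ does not change the overlap. So let $\lambda(t)=0$ for $t\le1$ and $\lambda(t)=\Lambda$ for all large $t$.

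Fix $\beta=1/20$, and take $K$ from Lemma 8(b) and $\alpha$ from Lemma 7(b). In this proof a subscript $t$ refers to the parameter $\lambda(t)$. For integers $t\ge0$, let $N_t$ be the largest $N$ such that $u(t)\ge N|B_{t+1}|^{-1/2}$ on a subset of $B_{t+1}$ of density at least $\alpha$. Then $N_0=1$.

*Unit steps.* By Lemma 7(c), the average of $u(t+1)$ over any subset of $B_{t+2}$ of density at least $\alpha$ is at least

$$cN_t\,\frac{\bar\lambda_t}{\bar\lambda_{t+1}}\,\frac{|B_{t+2}|}{|B_{t+1}|^{3/2}}.$$

Moreover, $|B_{t+2}|/|B_{t+1}|\ge c(\bar\lambda_{t+1}/\bar\lambda_{t+2})^{1/2}$. Hence

$$u(t+1)\ge cN_t\,(\bar\lambda_t/\bar\lambda_{t+2})\,|B_{t+2}|^{-1/2}\tag{C.7}$$

on all but a fraction $\alpha$ of $B_{t+2}$. In particular, $N_{t+1}\ge c(\bar\lambda_t/\bar\lambda_{t+2})N_t$.

*Long steps.* By Lemma 8(c), we can partition $[0,\Lambda]$ into $O(M)$ intervals, on each of which $h$ is constant and $\int\|\partial_\lambda\psi_\lambda\|\,d\lambda\le\beta$. Suppose that $t'>t$ and that $\lambda(t)$ and $\lambda(t'+1)$ lie in the same interval. Write $B$ for the common set $B_\lambda$. We show that $N_{t'}\ge cN_t$.

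Let $\tilde\psi$ be the restriction of $\psi_{t+1}$ to the points of $B$ where (C.7) holds and $\psi_{t+1}\le(\alpha|B|)^{-1/2}$. We have removed the complement of $B$ and two subsets of density at most $\alpha$. Hence

$$\|\tilde\psi-\psi_{t+1}\|\le3\beta,\qquad u(t+1)\ge cN_t\tilde\psi.\tag{C.8}$$

Let $w$ be the evolution of $\tilde\psi$ to time $t'$, so that $u(t')\ge cN_tw\ge0$. Each constant piece of the evolution is a contraction that fixes its own ground state. Therefore $\|w-\psi_{t'}\|\le4\beta$. The function $\min(w,\psi_{t'})$ then has norm at least $1-5\beta$ on $B$, and Lemma 7(b) gives $N_{t'}\ge cN_t$.

*Conclusion.* Each interval of the partition is crossed by at most one long step and two unit steps. The product of the ratios $\bar\lambda_t/\bar\lambda_{t+2}$ over distinct $t$ is at least $(1+\Lambda)^{-2}$. Thus $N_t\ge c^{O(M)}\Lambda^{-2}\ge\Lambda^{-C}$ for all large $t$. Now take the inner product of (C.8) with $\psi_\Lambda$. ∎

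### C.5 Freezing after the coupling passes $\Lambda$

We now fix $p=M$, so that $I_+=I$. "Negligible" means at most $2^{-cM^2}$, where $c$ may depend on the integer $J$ below.

**Lemma 10.** *For each integer $J\ge1$ there is a $c_J>0$ such that the following holds for large $M$. Let $U$ be generated by $G=\Gamma(t)L+f$ over a time at most $2^{c_JM^2}$, with $\Gamma(t)\in[0,1/\Lambda]$ nonincreasing. Then $\|1_IU\psi_\Lambda\|\le2\Lambda^{-J/2}$.*

*Proof.* Assume, by approximation, that $\Gamma$ is a step function. Let $\Psi(t)$ be the evolution of $\psi_\Lambda$, and put

$$\ell=\lfloor M/(40J)\rfloor,\qquad D_i=\lceil M/2\rceil+12\ell i,\qquad X_i=\sup_t\|1_{D\ge D_i}\Psi(t)\|.$$

On $I$ we have $D=M-1\ge D_J$. It therefore suffices to show that $X_{i+1}\le\Lambda^{-1/2}X_i$ for $0\le i<J$, up to a negligible error. We construct an almost conserved operator that separates $\{D<D_i\}$ from $\{D\ge D_{i+1}\}$.

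Let $\omega=4^{-M}/8$, so that $\|\Gamma L\|/\omega\le\Lambda^{-0.8}$. For real $\nu$, the set $Z_\nu=\{|f-\nu|\le2\omega\}$ lies in two intervals of length $2^{-M}$. So $D$ takes at most four values on it. One of the five numbers $D_i+2\ell,D_i+4\ell,\ldots,D_i+10\ell$ is at distance at least $\ell$ from all these values. Let $\tau(\nu)$ be the smallest such number.

Let $k=\ell+2$, and let $\chi$ be the density of a sum of $k$ independent uniform variables on $[-\omega/k,\omega/k]$. It is supported in $[-\omega,\omega]$, and its Fourier transform satisfies

$$\int|s|^r|\hat\chi(s)|\,ds\le4(k/\omega)^{r+1}\qquad(0\le r\le\ell).\tag{C.9}$$

Define

$$A=\int_{-1}^2 1_{D\ge\tau(\nu)}\,\chi(G-\nu)\,d\nu.$$

This operator has four properties.

1. We have $1_{D\ge D_{i+1}}A=1_{D\ge D_{i+1}}$, because $0\le G\le1$ and $\int\chi=1$.

2. By (C.9) and Duhamel's formula, $\|A\|$ and $\|\partial_\Gamma A\|$ are at most $Cq(k/\omega)^2\le\Lambda^{1/2}$.

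3. The operator $A1_{D<D_i}$ is negligible. Indeed, Dyson terms with fewer than $\ell$ factors of $\Gamma L$ cannot change $D$ by $\ell$. So $\|1_{D\ge\tau(\nu)}e^{isG}1_{D<D_i}\|\le(|s|\,\|\Gamma L\|)^\ell$, and we apply (C.9).

4. The commutator $[A,G]$ is negligible. To see this, let $\Pi$ be the spectral projector of $G$ onto $[\nu-\omega,\nu+\omega]$, and let $S_r$ be the set of points at Hamming distance at least $r$ from $Z_\nu$. For $r\ge1$,
$$2\omega\|1_{S_r}\Pi\|\le\|1_{S_r}(f-\nu)\Pi\|\le\omega\|1_{S_r}\Pi\|+\|\Gamma L\|\,\|1_{S_{r-1}}\Pi\|.$$
Hence $\|1_{S_r}\Pi\|\le\Lambda^{-0.8r}$. By the choice of $\tau(\nu)$, the commutator $[1_{D\ge\tau(\nu)},G]$ is supported in $S_{\ell-1}$.

Put $\tilde A=A1_{D\ge D_i}$. Initially $\|\tilde A\Psi\|$ is negligible, by Lemma 8(a). While $\Gamma$ is constant, it changes at a negligible rate, by properties 3 and 4. The sum of these changes is negligible if $c_J$ is small. At a jump of $\Gamma$, it changes by at most $\Lambda^{1/2}X_i$ times the size of the jump, and the jumps sum to at most $1/\Lambda$.

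Thus $\|\tilde A\Psi(t)\|\le\Lambda^{-1/2}X_i$ for all $t$, up to a negligible error. By properties 1 and 3, the same bound holds for $X_{i+1}$. ∎
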